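# MLH Sampling: Near-Optimal Sample Sizes for Forecasting Time-Series Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive forecasting system keeps an offline sample of a large relation. When a user names a slice of the data, it fits a model to the daily aggregates of that slice and predicts the next one. We determine, up to logarithmic factors, how large the sample has to be for ARIMA and other linear forecasters.

To come within $\epsilon$ of the mean squared error of the best forecaster of order $k$ and gain $G$ on the exact aggregates, $\tilde O(kG^2/\epsilon)$ rows suffice *in total*, however long the history is. The bound covers both fitting and forecasting. It assumes no stochastic model for the data, and the algorithm runs in polynomial time. For small $\epsilon$, we prove that $\Omega(kG^2/\epsilon)$ rows are necessary for each of the two steps.

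The main tool is a new sampler, called MLH. From $B$ rows it estimates the energy of every frequency band about as accurately as $B$ independent draws from the power spectrum would.

## 1 Introduction

Analysts often need forecasts for a slice of a relation that they choose at query time. There are too many slices to precompute and too many rows to scan, so the forecast has to come from a sample.

**Motivating scenario and challenges.** In the FlashP system of Yan et al. [1], an advertiser picks a group of customers and asks for its future number of impressions. The system estimates the group's total on every past day from a weighted sample, and trains a model such as ARIMA on these estimates. Yan et al. ask how sampling affects the fitted model and its predictions, which sampler should be used, and how large the sample must be. They bound the error of each daily aggregate and compute the variance of a noisy ARMA(1,1) series. The error of the whole pipeline is left to experiments.

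There are three obstacles to an optimal answer. The sample is drawn before the slice and its model are known. Sampling noise enters the regressors, so it biases the fit. Finally, ARMA fitting is not convex, and the data need not follow any ARMA model.

**The task and solution phases.** A design that gives every day the same budget needs $\Omega(T/\epsilon)$ rows for excess error $\epsilon$ on a history of $T$ days (Theorem 8(c)). We therefore do not try to estimate every daily aggregate. One sample estimates the *spectrum* of the series, which determines the model. A second, concentrated on recent days, supplies the model's inputs.

**Contributions and organization.** We show that sampling $B$ rows costs $\tilde\Theta(kG^2/B)$ in mean squared error.

- The upper bound holds for every relation, slice and history length (Theorem 2). In the long run it also holds out of sample, on arbitrary data (Theorem 3).
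- It rests on an estimator of band energies (Theorem 4) and on a polynomial-time fit that competes with all orders at once (Section 4.2).
- Matching lower bounds hold for fitting, even with adaptive access to rows, and for forecasting, even with nonlinear forecasters (Theorem 8).

Section 2 defines the problem, and Section 3 states the guarantees. Sections 4 and 5 give the algorithm and the lower bounds. Section 6 discusses related work. Proofs not given in the text are in Appendix A.

## 2 Solution Overview

**Time-series data model.** Row $i$ of day $t\in\{1,\dots,T\}$ has a measure $m_{i,t}\ge0$. The total of day $t$ is $W_t\le W$. A task specifies an arbitrary constraint $\mathsf C$ on rows and a reference level $M_0\in[0,W]$, for example $0$. Let $M_t$ be the total measure of the rows of day $t$ that satisfy $\mathsf C$. We forecast
$$x_t=(M_t-M_0)/W\in[-1,1],$$
and put $x_t=0$ outside $\{1,\dots,T\}$.

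A *draw* from day $t$ stores $W_t$ and one row, chosen with probability $m_{i,t}/W_t$. Once the task is known, the draw gives
$$\xi=\big(W_t\,\mathbf 1[\text{the row satisfies }\mathsf C]-M_0\big)/W,\qquad |\xi|\le1,\quad \mathbf E\,\xi=x_t .$$
No row is needed if $W_t=0$. Our upper bounds use only these two properties of $\xi$.

**Forecasting models.** A linear forecaster is a real power series $R(z)=1+\sum_{j\ge1}r_jz^j$. It predicts $x_t$ by $-\sum_{j\ge1}r_jx_{t-j}$, with error
$$(Rx)_t=x_t+\sum_{j\ge1}r_jx_{t-j}.$$
Its *gain* is $\sup_{|z|<1}|R(z)|\ge1$.

Let $\mathcal R(k,G)$ be the set of forecasters $R=P/Q$ of gain at most $G$, where $P,Q$ are polynomials of degree at most $k$ and $Q$ has no zero in the closed unit disc. An invertible ARIMA$(p,d,q)$ model has
$$R(z)=(1-z)^d\,\frac{1-\sum_{i\le p}\alpha_iz^i}{1+\sum_{i\le q}\beta_iz^i},\qquad k=\max(p+d,q).$$
Poles may lie arbitrarily close to the unit circle, so the class contains forecasters with arbitrarily long memory.

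**Training loss.** We use least squares on the zero-padded series, as in Yule–Walker and Whittle fitting:
$$L(R)=\frac1T\sum_{t\ge1}(Rx)_t^2=\int|R(e^{i\theta})|^2\,d\mu(\theta).$$
Here $\mu$ has density $\frac1T|\sum_tx_te^{it\theta}|^2$. It is even and has mass at most $1$. Densities, norms and unmarked integrals on the circle refer to the uniform probability measure.

### 2.1 Overview of Our Approach

Estimating $L(R)$ to within $\epsilon$ takes order $1/\epsilon^2$ draws, even for $R=1$. Regression on a *different* sampled series is equally costly. If the target is $y_t=\pm1$ and the regressor is $\sigma\epsilon y_t$, then a coefficient $\sigma=\pm1$ gains about $2\epsilon$, but finding $\sigma$ takes order $1/\epsilon^2$ draws.

Forecasting a series from its own past is easier, because the loss depends on a single positive measure $\mu$. We estimate the *square root* of the mass of every band to within $\tilde O(B^{-1/2})$. The error in comparing two models then shrinks with their distance, and the curvature of the squared loss absorbs it.

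Throughout, $B\ge2$ is an integer budget and $K=B^6$. The Fejér kernel is
$$F_K(\theta)=\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)e^{ij\theta}=\frac{\sin^2(K\theta/2)}{K\sin^2(\theta/2)}.$$
Implied constants are absolute unless stated otherwise.

## 3 Forecasting from a Sample

**The recency sample.** Let $b=B/(2\sum_{j<K}1/j)$. On each day make $\mathrm{Poisson}(b)$ draws. Give each a lifetime $1/U$, with $U$ uniform on $(0,1)$, and delete it when its age exceeds its lifetime or reaches $K$.

A day of age $j<K$ then holds $\mathrm{Poisson}(b/j)$ draws, and the expected size is at most $B/2$. Let $\tilde x_{t-j}$ be $j/b$ times the sum of their values.

**Proposition 1 (Cost of sampled inputs).** *Let $R$ be a polynomial forecaster of degree less than $K$, and let $\hat x_t=-\sum_{j\ge1}r_j\tilde x_{t-j}$. Then*
$$\mathbf E(x_t-\hat x_t)^2\le(Rx)_t^2+V(R),\qquad V(R):=\frac1b\sum_jj\,r_j^2 .$$

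Indeed, the $\tilde x_{t-j}$ are independent and unbiased, with variances at most $j/b$.

The harmonic allocation has a geometric reason. The quantity $\pi\sum_jjr_j^2$ is the area of the image of the unit disc under $R$, counted with multiplicity. On $\mathcal R(k,G)$ it is at most $k\pi G^2$. Our main theorem says that *learning* the model costs only logarithmic factors more.

**Theorem 2 (Sampling efficiency of the pipeline).** *For every $B$ and $\delta\in(0,1/2]$ there is a sampler of expected size at most $B$, independent of the task and of $k$ and $G$, with the following property. Given a task and $G\ge1$, an algorithm running in time $\mathrm{poly}(B)$ returns a polynomial forecaster $\hat R$ of degree less than $K$ and gain $O(G)$. For every relation and task, with probability at least $1-\delta$,*
$$L(\hat R)+V(\hat R)\le L(R)+O\!\left(\frac{kG^2\log^8\!B\,\log(B/\delta)}{B}\right)$$
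*simultaneously for all $k\ge1$ and $R\in\mathcal R(k,G)$. The model $\hat R$ is independent of the recency sample, and $L(\hat R)+V(\hat R)=O(G^2)$ always holds.*

Thus $\tilde O(kG^2/\epsilon)$ rows give excess error $\epsilon$. The hidden logarithms do not involve $T$ or the size of the relation. In particular, any bounded series held in an array can be fitted from this many nonadaptive reads.

**Impact on future days.** The same rate holds when every forecast uses only earlier days.

**Theorem 3 (Out-of-sample error).** *Given $B$ and $T$, one can maintain a task-independent sample of at most $2B$ rows in expectation as the days arrive. Given a task and $G$, a forecast $\hat x_t$ is computed in time $\mathrm{poly}(B)$ from the rows held before day $t$. For every relation, task and $k\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbf E(x_t-\hat x_t)^2\le\inf_{R\in\mathcal R(k,G)}\frac1T\sum_{t=1}^T(Rx)_t^2+O\!\left(\frac{kG^2\log^9\!B}B\right)+o(1).$$
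*For fixed $B,k,G$, the last term tends to $0$ as $T\to\infty$, uniformly over relations and tasks.*

## 4 Multi-Level Harmonic Sampler

We may assume
$$G^2\log^8\!B\,\log(B/\delta)\le c_0B$$
for a small constant $c_0$. Otherwise $\hat R=1$ proves Theorem 2, because $L(1)\le1$. In particular, $B$ is large and $G^2\le B$.

Let $\Omega=\{0,\dots,K-1\}$ and $\omega_l=2\pi l/K$. We estimate the smoothed spectrum
$$\nu(l)=\frac1K\int F_K(\theta-\omega_l)\,d\mu(\theta),\qquad l\in\Omega.$$
The weights $F_K(\theta-\omega_l)/K$ sum to $1$ over $l$, so $\nu(\Omega)\le1$.

### 4.1 Sampling Band Energies

**Clusters.** To draw a *cluster*, choose $\tau\in\{0,\dots,T-1\}$, a center $a_0\in\Omega$, and signs $\varepsilon_0,\varepsilon_1,\dots$, all uniformly and independently. These define an unobserved window
$$X_a=\varepsilon_{\lfloor(\tau+a)/T\rfloor}\;x_{1+((\tau+a)\bmod T)},\qquad a\in\Omega .$$
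Each member of the cluster independently picks an offset $j\in\mathbb Z_K$ with probability
$$\pi_j=\frac1{H\max(1,2|j|)} .$$
Here $|j|$ is the cyclic distance to $0$, and $H=O(\log K)$ is the normalizer.

The member makes one draw from the day underlying $X_{a_0-j}$, with the index taken modulo $K$. It records $j$ and the corresponding sign. Its signed value $\xi$ has conditional mean $X_{a_0-j}$.

**Levels.** A *replica* contains, for each $i=1,\dots,J$, exactly $4^{J-i}$ independent clusters of size $16J4^i$. The *MLH (Multi-Level Harmonic) sample* consists of $\lceil8\ln(K^2/\delta)\rceil$ independent replicas. We take the largest $J$ for which the total size is at most $B/2$.

The many small clusters detect energy concentrated in a few periods. The few large clusters detect weak energy spread over the whole history.

**Theorem 4 (Accuracy guarantee on bands).** *From the MLH sample one can compute, in time $\mathrm{poly}(B)$, a nonnegative measure $\hat\nu$ on $\Omega$ of mass at most $1$. With probability at least $1-\delta$,*
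$$\Big|\sqrt{\hat\nu(I)}-\sqrt{\nu(I)}\Big|\le\eta\quad\text{for every interval }I\subseteq\Omega,\tag{1}$$
*where $\eta^2=C_0\log^5\!B\,\log(B/\delta)/B$ and $C_0$ is a constant.*

### 4.2 Fitting a Model to Band Energies

The loss depends only on $|R|$, so we search over magnitude profiles. Put $D=\lceil\log_2(8B)\rceil$ and $\zeta=1/(10B)$, and define
$$\mathcal U_a=\Big\{u:\Omega\to[1/B,\,4G]\ :\ \frac1K\sum_l\ln u(l)\ge a\Big\}.$$
Let $n(u)$ be the least number of intervals partitioning $\Omega$ on each of which $u$ is a polynomial of degree at most $D$. Write $\|u\|_\nu^2=\sum_lu(l)^2\nu(l)$.

**Lemma 5 (From profiles to models).** *Every $u\in\mathcal U_0$ yields a polynomial forecaster $R_u$ of degree less than $K$ and gain at most $4G$, with*
$$L(R_u)\le\|u\|_\nu^2,\qquad V(R_u)=O\big(n(u)\,G^2\log^4\!B/B\big).$$

**Lemma 6 (From models to profiles).** *If $R\in\mathcal R(k,G)$ and $kG^2\le B$, then some $u\in\mathcal U_{2\zeta}$ satisfies*
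$$n(u)=O(k\log B),\qquad\|u\|_\nu^2\le L(R)+O(kG^2/B).$$

We fit by approximately minimizing
$$\Phi(u)=\|u\|_{\hat\nu}^2+\lambda\,n(u),\qquad\lambda=C_1G^2\eta^2\log^2\!B,$$
where $C_1$ is a large constant. Taking $c_0$ small ensures $\lambda\le1$ and $\eta\le1/2$.

**Lemma 7 (Penalized fit).** *In time $\mathrm{poly}(B)$ one can find $\hat u\in\mathcal U_0$ with $\lambda n(\hat u)\le6$ such that, whenever (1) holds,*
$$\|\hat u\|_\nu^2+\tfrac14\lambda\,n(\hat u)\le\|u\|_\nu^2+4\lambda\,n(u)\qquad\text{for all }u\in\mathcal U_{2\zeta}.$$

**Proof of Theorem 2.** Store the recency sample and an independent MLH sample, and return $\hat R=R_{\hat u}$. For $C_1$ large, Lemma 5 gives
$$L(\hat R)+V(\hat R)\le\|\hat u\|_\nu^2+\tfrac14\lambda n(\hat u),$$
which is always $O(G^2)$.

Suppose (1) holds. If $kG^2\le B$, Lemmas 6 and 7 bound the right side by $L(R)+O(\lambda k\log B)$, as claimed. If $kG^2>B$, apply the bound just proved to the comparator $1\in\mathcal R(1,G)$, whose loss is at most $1<kG^2/B$. ∎

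## 5 Lower Bounds

In this section an algorithm learns about $\mathsf C$ only by evaluating it on the rows that it reads or stores.

**Theorem 8 (Optimality).** *Let $k\ge2$, $G\ge2$ and $B\ge k^2G^3$.*

*(a) Suppose an algorithm reads at most $B$ rows, possibly adaptively, and outputs a linear forecaster $\hat R$ of any order and any finite gain. Then on some relation and task,*
$$\mathbf E\,L(\hat R)\ge\inf_{R\in\mathcal R(k,G)}L(R)+\Omega(kG^2/B).$$

*(b) Suppose a task-independent sampler holds at most $B$ past rows in expectation before each day, and $\hat x_t$ is computed from these rows in any way. Then for every $T\ge kG$, on some relation and task,*
$$\frac1T\sum_{t=1}^T\mathbf E(x_t-\hat x_t)^2\ge\inf_{R\in\mathcal R(k,G)}\frac1T\sum_{t=1}^T(Rx)_t^2+\Omega(kG^2/B).$$

*(c) If the sampler in (b) instead holds at most $s$ rows of each past day in expectation, the excess is $\Omega(G/(G^2+s))$.*

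So for $k,G\ge2$ and $\epsilon\le c/(kG)$, with $c$ a small constant, the optimal sample size is $\tilde\Theta(kG^2/\epsilon)$. In this range, an equal budget for every day requires $\Omega(TG/\epsilon)$ rows.

## 6 Related Work

**Samplers for aggregation and forecasting.** Agarwal et al. [2] and FlashP [1] forecast from sampled daily aggregates. Priority sampling is essentially optimal for the subset sums of one day [3, 4]. These works do not bound the excess error of a fitted forecaster. Retention probabilities inversely proportional to age are familiar from sliding-window and time-decayed sampling [5, 6].

**Fitting time-series models.** Shi and Woodruff [7] and Eshragh et al. [8] accelerate autoregression by sampling. They obtain relative error, but read the whole exact series. Online ARMA prediction [9] and finite-sample prediction-error bounds [10] also use every observation. The analysis of partially observed autoregressions in [11] assumes a generative model. Bounds for regression with few observed attributes scale as $1/\epsilon^2$ [12]. We know of no earlier bound linear in $k/\epsilon$ for arbitrary data, even for pure autoregression with noiseless reads.

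**Spectra from few samples.** Estimating band energies by sampling is a standard step in sparse Fourier algorithms [13]. Lin and Tong [14] sample lags harmonically to estimate a spectral distribution function, at a cost quadratic in the inverse additive error. Eldar et al. [15] estimate a $k\times k$ Toeplitz covariance to relative spectral-norm error $\epsilon$ from $\tilde O(k/\epsilon^2)$ entries of independent Gaussian vectors. Our rate depends on the square-root guarantee (1), which is sharper than an additive guarantee on weak bands.

**Techniques we build on.** The telescoping over levels is multilevel Monte Carlo [16]. Passing from magnitudes to predictors is classical Szegő–Kolmogorov theory [17]. Fitting piecewise polynomials to interval statistics follows Chan et al. [18]. The midpoint comparison in Lemma 7 adapts the star and offset arguments of [19, 20]. That short memory suffices for prediction is a theme of [21]. The random epoch length in Theorem 3 comes from selective prediction [22, 23]. The lower bounds use the methods of Assouad [24] and van Trees [25].

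## 7 Conclusions

For linear one-step forecasting, the necessary sample size is set by the order, the gain and the target accuracy. It does not grow with the history.

The result is theoretical, and it has limits. The logarithmic factors and the polynomial running time are large. The output is a long autoregression, not an ARIMA model of order $k$. Errors are additive on the scale $W^2$. Our bound on the $o(1)$ term in Theorem 3 decays only as $1/\sqrt{\log T}$. Improving that decay, and competing with nonlinear models such as LSTMs, remain open.

## A Missing Details

### A.1 Proof of Theorem 4

**One cluster.** The independent signs cancel products across different copies of the series. Hence $\mathbf E X_aX_{a+j}=\frac1T\sum_tx_tx_{t+j}$, and
$$\hat X(l)=\frac1K\sum_aX_ae^{-ia\omega_l}\quad\text{satisfies}\quad\mathbf E|\hat X(l)|^2=\nu(l).$$

Fix an interval $I$ and put $h(j)=\frac1K\sum_{l\in I}e^{ij\omega_l}$. Summing the geometric series gives $|h(j)|\le1/\max(1,2|j|)$. Each member of a cluster therefore yields
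$$Z=\frac{h(j)\,\xi}{H\pi_j},\qquad|Z|\le1.$$
Given the window and the center, these values are independent with mean
$$Y=\frac1H\sum_jh(j)X_{a_0-j}=\frac1H\sum_{l\in I}\hat X(l)e^{ia_0\omega_l}.$$
Averaging over $a_0$ shows that $v:=\mathbf E|Y|^2=\nu(I)/H^2$.

**One replica.** Let $\bar Z_i$ be the mean of the first $16J4^i$ values in a cluster. Define
$$U_i=(|\bar Z_i|-2^{-i})_+\quad(i\ge1),\qquad U_0=0.$$
Hoeffding's inequality for the real and imaginary parts gives
$$\Pr\big[|\bar Z_i-Y|>2^{-i}\big]\le4e^{-4J}\le4\cdot16^{-J}.$$
Outside this event $0\le|Y|-U_i\le2\cdot2^{-i}$, and so
$$0\le|Y|^2-U_i^2\le4\cdot2^{-i}|Y|.$$
This also holds for $i=0$. Since $U_i$ and $|Y|$ always lie in $[0,1]$, we obtain
$$\mathbf E(U_i^2-U_{i-1}^2)^2\le64\cdot4^{-i}v+8\cdot16^{-J},\qquad|\mathbf EU_J^2-v|\le4\cdot2^{-J}\sqrt v+4\cdot16^{-J}.$$

Let $\hat v$ be the sum over $i$ of the average of $U_i^2-U_{i-1}^2$ over the clusters of level $i$. Then $\mathbf E\hat v=\mathbf EU_J^2$, and
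$$\mathbf{Var}\,\hat v\le\sum_{i=1}^J4^{i-J}\big(64\cdot4^{-i}v+8\cdot16^{-J}\big)\le64J4^{-J}v+11\cdot16^{-J}.$$
By Chebyshev's inequality, with probability at least $3/4$,
$$|\hat v-v|\le\alpha\sqrt v+\alpha^2,\qquad\alpha=O(\sqrt J\,2^{-J}).$$

This implies $|\sqrt{\hat v_+}-\sqrt v|\le2\alpha$. If $\sqrt v\ge\alpha$, divide the last inequality by $\sqrt v$. Otherwise both square roots are at most $\sqrt2\alpha$.

**All intervals.** Let $N_I$ be the median of $H\sqrt{\hat v_+}$ over the replicas. By Hoeffding's inequality, $|N_I-\sqrt{\nu(I)}|\le2H\alpha$ except with probability $\delta/K^2$. There are at most $K^2$ intervals.

Our choice of $J$ gives $J=O(\log B)$ and $4^{-J}=O(\log^2\!B\,\log(B/\delta)/B)$. Hence $2H\alpha\le\eta/2$ for $C_0$ large.

Let $\hat\nu$ solve the linear constraints
$$\hat\nu\ge0,\qquad\hat\nu(\Omega)\le1,\qquad(N_I-\eta/2)_+^2\le\hat\nu(I)\le(N_I+\eta/2)^2\ \text{ for all }I.$$
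Take $\hat\nu=0$ if there is no solution. With probability at least $1-\delta$, $\nu$ is a solution, and then every solution satisfies (1). ∎

### A.2 Proof of Lemma 5

For $f:\Omega\to\mathbb R$, put
$$w_f(\theta)=\frac1K\sum_lf(l)F_K(\theta-\omega_l).$$
Take $f=u^2$ and $w(\theta)=\frac12(w_f(\theta)+w_f(-\theta))$. This is an even trigonometric polynomial of degree less than $K$, with values in $[B^{-2},16G^2]$. Since $\mu$ is even, $\int w\,d\mu=\|u\|_\nu^2$. Concavity of the logarithm gives
$$\int\ln w\ge\frac1K\sum_l\ln f(l)\ge0 .$$

By the Fejér–Riesz theorem, $w=|P|^2$ for a real polynomial $P=\sum_jp_jz^j$ of degree less than $K$, with $P(0)>0$ and no zero in the closed disc. Then $\ln P(0)=\frac12\int\ln w\ge0$. Set $R_u=P/P(0)$. We have $|R_u|^2\le w$, which proves the claims on gain and loss.

**The variance.** Let $\Lambda$ multiply the $j$-th Fourier coefficient by $|j|$. On the circle, $\Lambda\ln w=2\operatorname{Re}(zP'/P)$. Therefore
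$$\sum_jjp_j^2=\int w\operatorname{Re}\frac{zP'}P=\frac12\int(\Lambda w)\ln w\le O(\log B)\,\|\Lambda w_f\|_1 .$$

Let $\nabla f(l)=f(l)-f(l-1)$, cyclically. Taking this difference multiplies the $j$-th discrete Fourier coefficient by $2ie^{-\pi ij/K}\sin(\pi j/K)$. It follows that
$$\Lambda w_f(\theta)=\sum_l\nabla f(l)\,\kappa\Big(\theta-\omega_l+\frac\pi K\Big),$$
where
$$\kappa(\theta)=\sum_{j=1}^{K-1}\chi(j/K)\sin j\theta,\qquad\chi(s)=\frac{s(1-s)}{\sin\pi s}.$$

The function $\chi$ extends smoothly to $[0,1]$, and $\|\sum_{j\le n}\sin j\theta\|_1=O(\log K)$ for $n<K$. Summation by parts gives $\|\kappa\|_1=O(\log K)$.

On each of its pieces, $u$ has at most $D$ monotone runs. Thus $\sum_l|\nabla f(l)|\le16G^2(D+1)\,n(u)$. Altogether $\sum_jjp_j^2=O(n(u)G^2\log^3\!B)$. The bound on $V$ follows because $P(0)\ge1$ and $b=\Omega(B/\log B)$.

**Computation.** The degree of $w$ and the ratio $\max w/\min w$ are polynomial in $B$. So $P$ can be computed from the Fourier series of $\ln w$, to any inverse-polynomial accuracy, in time $\mathrm{poly}(B)$. This rounding does not affect Theorem 2. ∎

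### A.3 Proof of Lemma 6

**Shortening the memory.** Write $R=P/Q$ with $Q(z)=\prod_{i=1}^k(1-\beta_iz)$ and $|\beta_i|<1$. Let $\rho=1-1/B$ and
$$S(z)=P(z)/Q(\rho z).$$
The map $y\mapsto(1-y)/(1-\rho y)$ sends the unit disc onto the disc with diameter $[0,2/(1+\rho)]$, and $2/(1+\rho)\le e^{1/B}$. Hence, on the closed disc,
$$|Q(z)/Q(\rho z)|\le e^{k/B},\qquad|S|\le e^{k/B}|R|\le eG.\tag{2}$$

We use the Bernstein inequality for rational functions [26]. If $\deg P\le k$, $|\gamma_i|<1$ and $S=P/\prod_{i\le k}(1-\gamma_iz)$, then
$$|S'(z)|\le\|S\|_\infty\sum_{i=1}^k\frac{1-|\gamma_i|^2}{|1-\gamma_iz|^2}\qquad(|z|=1).$$
Here $|\gamma_i|\le\rho$, so each summand is at most $2B$. By the maximum principle and $kG\le B$,
$$|S'|\le2ekGB\le6B^2\quad\text{on the closed disc.}\tag{3}$$

**Local approximation.** Let $z_i$ be the at most $2k$ finite zeros and poles of $S$, with multiplicity. Put
$$\phi(\omega)=1+\sum_i|e^{i\omega}-z_i|^{-1}.$$
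If $\phi(\omega)<\infty$, then for real $y$,
$$\frac{|S(e^{i(\omega+y)})|}{|S(e^{i\omega})|}=\prod_i\Big[\big(1-c_i(e^{iy}-1)\big)\big(1-\bar c_i(e^{-iy}-1)\big)\Big]^{\pm1/2},$$
where $|c_i|=|e^{i\omega}-z_i|^{-1}$.

For complex $|y|\le1/(4\phi(\omega))$ we have
$$|c_i|\,|e^{\pm iy}-1|\le\frac{|c_i|}{2\phi(\omega)}\le\frac12 .$$
So the product is analytic on this disc, and its logarithm has modulus at most $\sum_i|c_i|/\phi(\omega)\le1$.

Thus $y\mapsto|S(e^{i(\omega+y)})|$ has an analytic extension bounded by $e^2G$. By Cauchy's estimates, its Taylor polynomial of degree $D$ has error at most $e^2G2^{-D}\le G/B$ for $|y|\le1/(8\phi(\omega))$.

**Counting pieces.** Partition the grid from left to right. A piece starting at $\omega$ consists of the grid points in $[\omega,\omega+1/(8\phi(\omega))]$. If $\phi(\omega)=\infty$, it is a single point, on which we use the exact value.

Within a piece, each distance to a $z_i$ grows by a factor of at most $9/8$, so $\phi\ge\phi(\omega)/2$ there. Every piece except the last has at least $\max\{1,K/(16\pi\phi(\omega))\}$ points. It therefore contributes at least $1/(32\pi)$ to the sum
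$$\sum_l\min\Big\{1,\frac{\phi(\omega_l)}K\Big\}\le1+\sum_i\sum_l\min\Big\{1,\frac1{K|e^{i\omega_l}-z_i|}\Big\}=O(k\log K).$$
The last step holds because, for $j\ge2$, the $j$-th nearest grid point to any complex number is at distance $\Omega(j/K)$. So there are $O(k\log B)$ pieces.

Let $u$ be this piecewise approximation plus $3G/B$. Then
$$2G/B\le u(l)-|S(e^{i\omega_l})|\le4G/B,$$
and in particular $1/B\le u\le4G$.

**Feasibility.** By (2) and (3), for $\theta\in[\omega_l,\omega_{l+1}]$,
$$u(l)\ge|S(e^{i\theta})|+\frac GB\ge\Big(1+\frac1{eB}\Big)|S(e^{i\theta})|.$$
Jensen's formula gives $\int\ln|S|\ge\ln|S(0)|=0$. Hence
$$\frac1K\sum_l\ln u(l)\ge\ln\Big(1+\frac1{eB}\Big)\ge2\zeta .$$

**Loss.** The formula for $F_K$ gives
$$\frac1K\sum_l|e^{i\theta}-e^{i\omega_l}|^2F_K(\theta-\omega_l)\le\frac4K .$$
By Minkowski's inequality and (3),
$$\sqrt{w_{u^2}(\theta)}\le|S(e^{i\theta})|+\frac{4G}B+\frac{12B^2}{\sqrt K}\le e^{k/B}|R(e^{i\theta})|+\frac{16G}B .$$
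Square this and integrate against $\mu$. Since $|R|\le G$ and $k\le B$, we get $\|u\|_\nu^2\le L(R)+O(kG^2/B)$. ∎

### A.4 Proof of Lemma 7

**Optimization.** We compute $\hat u\in\mathcal U_0$ such that
$$\Phi(\hat u)\le\Phi(v)+\lambda\qquad\text{for all }v\in\mathcal U_\zeta.\tag{4}$$

Consider each interval $I$ and each multiple $a$ of $\zeta/2$ with $|a|\le K\ln(4B)+1$. Minimize $\sum_{l\in I}p(l)^2\hat\nu(l)$ over polynomials $p$ of degree at most $D$, subject to
$$1/B\le p\le4G\ \text{ on }I,\qquad\sum_{l\in I}\ln p(l)\ge a .$$
This is a convex program. In polynomial time we either find it infeasible or solve it with error at most $\lambda/K$ in the objective and $\zeta/2$ in the last constraint.

Charge an extra $\lambda$ per piece. Dynamic programming over the right endpoint and the running sum of the $a$'s finds the cheapest partition with $\sum a\ge K\zeta/2$.

There are at most $K$ pieces, so the result lies in $\mathcal U_0$. Any $v\in\mathcal U_\zeta$ gives a candidate partition once the logarithmic sums of its pieces are rounded down. This proves (4). Taking $v\equiv2$ gives $\lambda n(\hat u)\le4+2\lambda\le6$.

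**Curvature.** Fix $u\in\mathcal U_{2\zeta}$, and write
$$n=n(u),\quad\hat n=n(\hat u),\quad\Delta=\|\hat u-u\|_{\hat\nu},\quad A=\|\hat u\|_{\hat\nu}^2-\|u\|_{\hat\nu}^2 .$$
By concavity, the midpoint $v=(\hat u+u)/2$ lies in $\mathcal U_\zeta$. It satisfies $n(v)\le\hat n+n$ and
$$\|v\|_{\hat\nu}^2=\tfrac12\|\hat u\|_{\hat\nu}^2+\tfrac12\|u\|_{\hat\nu}^2-\tfrac14\Delta^2 .$$
Applying (4) to $v$ gives $A\le-\Delta^2/2+4\lambda n$. Applying it to $u$ gives $A\le2\lambda n-\lambda\hat n$. The average of the two is
$$A\le-\tfrac14\Delta^2+3\lambda n-\tfrac12\lambda\hat n.\tag{5}$$

**Deviation.** Assume (1), and let $f=\hat u^2-u^2$. Then $|f|\le F:=16G^2$ and $\|f\|_{\hat\nu}\le8G\Delta$.

The set $\Omega$ splits into at most $q=2D(\hat n+n)$ intervals on which $f$ is monotone. So each set $E=\{f>s\}$ or $E=\{f<-s\}$ is a disjoint union of at most $q$ intervals. By (1) and Cauchy–Schwarz,
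$$|\nu(E)-\hat\nu(E)|\le2\eta\sqrt{q\,\hat\nu(E)}+q\eta^2 .$$
Splitting the next integral at $\eta F$, and applying Cauchy–Schwarz with weights $s$ and $1/s$, gives
$$\int_0^F\sqrt{\hat\nu(|f|>s)}\,ds\le\eta F+\sqrt{\tfrac12\ln(1/\eta)}\;\|f\|_{\hat\nu}.$$
Integrating over the level sets now yields
$$\Big|\sum_lf(l)\big(\nu(l)-\hat\nu(l)\big)\Big|\le\eta\sqrt{8q\ln(1/\eta)}\,\|f\|_{\hat\nu}+6q\eta^2F\le\tfrac14\Delta^2+q\eta^2G^2\big(512\ln(1/\eta)+96\big).$$
For $C_1$ large, the last term is at most $\lambda(\hat n+n)/4$. Adding this bound to (5) proves the lemma. ∎

### A.5 Proof of Theorem 3

As before, we may assume $kG^2\le B$. Let $J_0=\lfloor\frac14\log_2T\rfloor$. Choose $n$ uniformly from $\{2^{J_0+1},\dots,2^{2J_0}\}$, and cut time into epochs of $n$ days with a uniformly random offset.

Keep the recency sample and the MLH samples of the current and previous epochs. The days of an MLH sample can be chosen when its epoch starts. Forecast with the model of Theorem 2 fitted to the previous epoch, using $\delta=1/B$ and gain parameter $3G$.

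Let $L_s$ be the training loss of the series restricted to $(s-n,s]$. Let $\hat R_s$ be the model fitted to it, with coefficient vector $r_s\in\mathbb R^K$. Its gain bound gives $\|r_s\|_2=O(G)$.

Put $\Gamma_t=(x_{t-a}x_{t-a'})_{a,a'\in\Omega}$. Let $\Gamma_s^-$ and $\Gamma_s^+$ be its averages over $t\in(s-n,s]$ and $t\in(s,s+n]$. Each $s$ ends an epoch with probability $1/n$. By Proposition 1, the total expected error is at most
$$\mathbf E\sum_{s=1-n}^{T-1}\big[r_s^\top\Gamma_s^+r_s+V(\hat R_s)\big].\tag{6}$$

**Replacing the future by the past.** The map $\Gamma\mapsto\Gamma^+-\Gamma^-$ is a convolution in time. Its Fourier multiplier is $O(\min\{n|\theta|,1/(n|\theta|)\})$ on $[-\pi,\pi]$. The squares of these multipliers have a bounded sum over dyadic $n$.

Since $\sum_t\|\Gamma_t\|_F^2\le K^2T$, Plancherel's theorem gives
$$\mathbf E\sum_s\|\Gamma_s^+-\Gamma_s^-\|_F^2=O(K^2T/J_0).$$
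By Cauchy–Schwarz, replacing $\Gamma_s^+$ by $\Gamma_s^-$ changes (6) by $O(G^2KT/\sqrt{J_0})=o(T)$.

Restricting the series to an epoch changes only the first $K$ errors in that epoch. Each squared error is $O(KG^2)$. Hence
$$r_s^\top\Gamma_s^-r_s\le L_s(\hat R_s)+O(K^2G^2/n).$$

**The comparator.** Given $R\in\mathcal R(k,G)$, take $S\in\mathcal R(k,3G)$ from Appendix A.3. By Theorem 2, including its bound on the failure event, (6) is at most
$$\mathbf E\sum_sL_s(S)+O(TkG^2\log^9\!B/B)+o(T).$$
Expanding the periodograms and using (3),
$$\sum_{s\in\mathbb Z}L_s(S)=T\int(F_n*|S|^2)\,d\mu=TL(S)+o(T).$$

The coefficients of $P$ are at most $2^kG$ in modulus. Those of $1/Q(\rho z)$ are dominated by those of $(1-\rho z)^{-k}$. So the coefficients of $S$ decay geometrically, uniformly in $R$, and $\sum_{t>T}(Sx)_t^2$ is bounded in terms of $B,k,G$ alone.

Finally, $Sx$ is obtained from $Rx$ by the causal filter $Q(z)/Q(\rho z)$. By (2),
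$$\sum_{t\le T}(Sx)_t^2\le e^{2k/B}\sum_{t\le T}(Rx)_t^2\le\sum_{t\le T}(Rx)_t^2+O(TkG^2/B).$$
All remainders are uniform in $x$ and $R$. ∎

### A.6 Proof of Theorem 8

Each day has $N$ distinct rows of measure $1$, with $W=N$ and $M_0=N/2$. Given a random sequence $y_t\in[-\frac12,\frac12]$, let each row of day $t$ satisfy $\mathsf C$ independently with probability $\frac12+y_t$. Then $x_t-y_t$ is conditionally centered, with variance $O(1/N)$.

We take $N$ as large as needed. It suffices to bound the excess error on average over the random task. Put $g=\lfloor G/2\rfloor$ and $\rho=1-1/g$.

**(a) The models.** Let $m=\lfloor k/2\rfloor$, $q(z)=1-\rho z^m$ and $\tau^2=1/(4Bg)$. For $\sigma\in\{\pm1\}^m$ define
$$p_\sigma=\tau\sum_{j=1}^m\sigma_jz^j,\qquad b_\sigma=q+\frac{p_\sigma}q,\qquad R_\sigma=\frac1{b_\sigma}.$$
On the closed disc, $|q|\ge1/g$. Since $B\ge m^2g^3$, we also have $|p_\sigma|\le|q|^2/2$. Thus
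$$|q|/2\le|b_\sigma|\le3|q|/2\le3,$$
and $R_\sigma\in\mathcal R(k,G)$.

**The data.** Choose $\sigma$ uniformly, and split $T=n^2$ days into $n$ blocks of length $n$. Independently for each block, draw a frequency $\omega$ from the sub-probability density $|b_\sigma(e^{i\omega})|^2/18$. Set $y_t=\frac12\cos(\omega t+\varphi)$ on the block, with a uniform phase $\varphi$. With the remaining probability, which is at least $1/2$, set $y_t=0$ on the block. Call the frequency, or its absence, the block's *label*.

The algorithm touches at most $B$ blocks. Reveal these completely. Its information about $\sigma$ then consists of at most $B$ independent labels.

Given $\sigma$ and the algorithm's view, the other blocks are independent and centered. Within each of them, $y$ has spectral density $|b_\sigma|^2/144$. The conditional expected loss is therefore at least
$$\Big(1-\frac Bn\Big)\frac1{144}\int|\hat R|^2\,(F_n*|b_\sigma|^2)\ge\frac{1-o(1)}{144}\,\|\hat Rb_\sigma\|_2^2 .$$
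The $o(1)$, as $n\to\infty$, is uniform in $\hat R$ because $|b_\sigma|^2$ is continuous and positive. Likewise $\mathbf EL(R_\sigma)\to1/144$ as $n,N\to\infty$.

Since $\hat Rb_\sigma$ is analytic and equals $1$ at $0$,
$$\|\hat Rb_\sigma\|_2^2-1=\|\hat Rb_\sigma-1\|_2^2\ge\tfrac14\|q(\hat R-R_\sigma)\|_2^2 .\tag{7}$$

**Separation and testing.** Let $\sigma,\sigma'$ differ in $h$ places. The functions $z^j/q^2$, $1\le j\le m$, are orthogonal, and $\|q^{-2}\|_2^2=(1+\rho^2)/(1-\rho^2)^3\ge g^3/8$. Hence
$$\|q(R_\sigma-R_{\sigma'})\|_2^2=\Big\|\frac{p_\sigma-p_{\sigma'}}{b_\sigma b_{\sigma'}}\Big\|_2^2\ge\frac{16}{81}\cdot4\tau^2h\cdot\frac{g^3}8=\frac{2g^2h}{81B}.\tag{8}$$

If $h=1$, the square roots of the two label densities have squared $L^2$ distance at most
$$2\cdot\frac{\|b_\sigma-b_{\sigma'}\|_2^2}{18}\le\frac{4\tau^2g}9=\frac1{9B}.$$
The factor $2$ accounts for the empty label, since $s\mapsto\sqrt{1-s^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$.

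So the laws of $B$ labels are within total variation $1/3$. Any estimator of $\sigma$ therefore errs on each coordinate with probability at least $1/3$.

Apply this to the $\hat\sigma$ minimizing $\|q(\hat R-R_{\hat\sigma})\|_2$. By the triangle inequality and (8), the expectation of (7) is $\Omega(mg^2/B)=\Omega(kG^2/B)$. Taking $n$ and $N$ large proves (a).

**(b) The data.** For $h\in\{1,\dots,k-1\}$, let
$$R_h(z)=\frac{1-z^h/2}{1-\rho z^k}\in\mathcal R(k,G).$$
Let $e_1,e_2,\dots$ be independent, with density $16\cos^2(8\pi e)$ on $[-\frac1{16},\frac1{16}]$. This density has mean zero and finite Fisher information $I_0$.

Define $y$ by $R_hy=e$, with zero initial values. The coefficients of $1/R_h$ have absolute sum at most $4$, so $|y_t|\le1/4$. We may clip forecasts to $[-1,1]$. Replacing $x$ by $y$ then changes the expected squared errors by amounts that vanish as $N\to\infty$.

Fix $t>gk$, and let $\psi=y_t-e_t$. This is the forecast of $R_h$, a linear function of $y_1,\dots,y_{t-1}$. Since $e_t$ is independent of the past, the excess error on day $t$ is $\mathbf E(\hat x_t-\psi)^2$.

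**The information bound.** Let $v$ be the indicator vector of the days $t-h-ik$, $0\le i<g$. Let $B_h$ be the expected number of stored rows from these days. The derivative of $\psi$ along $v$ is
$$\partial_v\psi=\frac12\sum_{i<g}\rho^i\ge0.3\,g.$$

Let $\Xi$ be the derivative along $v$ of the joint log density of $(y_1,\dots,y_{t-1})$ and the observations. Its prior part has second moment at most $I_0\|R_hv\|_2^2\le I_0G^2g$. Its observation part is conditionally centered and has second moment at most $6B_h$, because all Bernoulli parameters lie in $[\frac14,\frac34]$.

Integration by parts gives $\mathbf E[(\hat x_t-\psi)\,\Xi]=\partial_v\psi$. By Cauchy–Schwarz,
$$\mathbf E(\hat x_t-\psi)^2\ge\frac{0.09\,g^2}{I_0G^2g+6B_h}.\tag{9}$$

The sampler does not depend on $h$, and different values of $h$ use disjoint days. Thus $\sum_hB_h\le B$. By convexity and $B\ge kG^3$, the average of (9) over $h$ is $\Omega(kG^2/B)$. At least half of the days satisfy $t>gk$, which proves (b).

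**(c)** Use $B_h\le gs$ in (9). ∎

## References

[1] S. Yan, B. Ding, W. Guo, J. Zhou, Z. Wei, X. Jiang, S. Xu. FlashP: An analytical pipeline for real-time forecasting of time-series relational data. *PVLDB* 14(5), 2021.

[2] D. Agarwal, D. Chen, L.-J. Lin, J. Shanmugasundaram, E. Vee. Forecasting high-dimensional data. *SIGMOD*, 2010.

[3] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

[4] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

[5] B. Babcock, M. Datar, R. Motwani. Sampling from a moving window over streaming data. *SODA*, 2002.

[6] E. Cohen, M. Strauss. Maintaining time-decaying stream aggregates. *PODS*, 2003.

[7] X. Shi, D. Woodruff. Sublinear time numerical linear algebra for structured matrices. *AAAI*, 2019.

[8] A. Eshragh, F. Roosta, A. Nazari, M. Mahoney. LSAR: Efficient leverage score sampling algorithm for the analysis of big time series data. arXiv:1911.12321.

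[9] O. Anava, E. Hazan, S. Mannor, O. Shamir. Online learning for time series prediction. *COLT*, 2013.

[10] C. Stamouli, I. Ziemann, G. Pappas. Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.

[11] G. Dalle, Y. de Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

[12] E. Hazan, T. Koren. Linear regression with limited observation. *ICML*, 2012.

[13] A. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, M. Strauss. Near-optimal sparse Fourier representations via sampling. *STOC*, 2002.

[14] L. Lin, Y. Tong. Heisenberg-limited ground-state energy estimation for early fault-tolerant quantum computers. *PRX Quantum*, 2022.

[15] Y. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.

[16] M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

[17] U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

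[18] S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun. Efficient density estimation via piecewise polynomial approximation. *STOC*, 2014.

[19] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[20] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[21] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.

[22] A. Drucker. High-confidence predictions under adversarial uncertainty. *ITCS*, 2012.

[23] M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.

[24] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[25] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[26] X. Li, R. Mohapatra, R. Rodriguez. Bernstein-type inequalities for rational functions with prescribed poles. *J. London Math. Soc.*, 1995.
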